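# A SHORT PROOF OF CHEW'S BOUNDS FOR STOPPING A SEQUENTIAL SEARCH

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A searcher who is not sure that the object he wants is within reach has two decisions to make: where to look, and when to give up. Chew [2] answered the first question and bounded the answer to the second from both sides. This note derives his bounds from one elementary inequality.

There are $R$ boxes. The object lies in box $i$ with probability $p_i\ge 0$, and in a place that cannot be searched with probability $q=1-\sum_i p_i\ge 0$. Each inspection costs one unit. If box $i$ holds the object, inspections of that box miss it independently, each with probability $\alpha_i\in(0,1)$. Put

$$\pi_i=p_i(1-\alpha_i),\qquad c_0=1/\min_i(1-\alpha_i).$$

A *procedure* $\delta=(\delta_1,\delta_2,\dots)$ lists the boxes in the order of inspection, and $m(i,n,\delta)$ counts the occurrences of $i$ among its first $n$ terms. Let $N\le\infty$ be the time of detection. We write $\delta^*$ for a greedy procedure, that is, one in which

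$$\delta^*_{n+1}\ \text{ maximizes }\ \pi_i\alpha_i^{m(i,n,\delta^*)}\ \text{ over } i, \tag{1.1}$$

with ties broken in any way.

Suppose that $q>0$ and that giving up costs $c>0$. The *Bayes stopping region* $S_B$ consists of the priors $p$ at which it is optimal to give up at once. Define also

$$S_L=\Big\{p:\ c\pi_i+c_0\sum_{j\ne i}\pi_j\le 1\ \text{ for all } i\Big\},\qquad S_U=\{p:\ c\pi_i\le 1\ \text{ for all } i\}.$$

All these regions are subsets of $\{p: p_i\ge0,\ \sum_i p_i<1\}$. The central theorem of [2] on stopping, Theorem 3.2 there, gives

$$S_L\subset S_B\subset S_U, \tag{1.2}$$

the first inclusion under the hypothesis $c\ge c_0$. Chew shows by a calculation in two cases that every Bayes update maps $S_L$ into itself. He then iterates Bellman's equation to contradict the existence of a terminating optimal procedure.

Our proof uses none of these steps. It rests on the following observation: *no sequence of failed inspections can raise the probability of box $i$ above $p_i/(p_i+q)$.* On $S_L$ this bound is already so small that no inspection, present or future, repays its cost. The argument, given in Section 3, proves (1.2) for every $c>0$, and so covers the range $c<c_0$ that [2] leaves aside. Chew also states without qualification that $S_B\ne S_U$. This needs a hypothesis, and we prove it under the one that his example requires.

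Section 4 treats Chew's companion theorem: if $c\ge c_0^2(R-1)+c_0$, then $\delta^*$ leads from $S_U$ into $S_L$ without inspecting any box twice. The original proof is an induction supported by a lemma on a doubly indexed family of constants. We replace both by a single estimate, made just before $\delta^*$ first repeats a box. His bound on the cost of stopping in $S_U$ then follows under the same hypothesis. All five theorems of [2] are proved here, with their original numbers, and no outside result is used.

The supporting arguments are not new. The sorting proof in Section 2 is the standard one, going back to Black [1] and Kadane [5]. The proofs of Theorem 3.1, of the outer bound and its strictness, and of the error estimate in Theorem 4.2 are essentially Chew's. The principle of stopping once no later step can be profitable is familiar from the monotone case of Chow and Robbins [4]. Among later papers, Ross [6] allows costs and rewards to depend on the box, and Chew [3] shows that an $R$-stage look-ahead rule is optimal under a restriction on the penalty. We have not found our proofs of the inner bound and of Theorem 4.1 elsewhere, although our comparison with [3] and [6] is based on their published summaries.

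**2. Optimality of the greedy order.** In this section $q$ may be zero.

THEOREM 2.1. *For every procedure $\delta$ and every $n\ge0$, $P[N>n\mid\delta^*]\le P[N>n\mid\delta]$.*

PROOF. Form the array whose $i$th row is $\pi_i,\ \pi_i\alpha_i,\ \pi_i\alpha_i^2,\dots$. The $k$th entry of this row is the probability that the object is found at the $k$th inspection of box $i$. Hence $P[N\le n\mid\delta]$ is a sum of $n$ entries in different positions. The rows are nonincreasing, so (1.1) always selects a largest unused entry of the whole array. Thus $\delta^*$ collects $n$ largest entries. ∎

The proof also shows that $P[N=n\mid\delta^*]$ is nonincreasing in $n$.

**3. Inner and outer bounds for the stopping region.** From now on $q>0$ and $c>0$. Until the object is found the searcher observes only failures. A strategy is therefore a pair $(\delta,s)$, where $s\ge0$ is the number of failures after which he gives up. Randomization merely averages such strategies, and never giving up has infinite expected cost. The cost of $(\delta,s)$ is $C=\min(N,s)+c\,1_{\{N>s\}}$.

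For a given $\delta$, put

$$r_n=P[N>n\mid\delta]=q+\sum_i p_i\alpha_i^{m(i,n,\delta)},\qquad h_n=P[N=n+1\mid N>n,\delta].$$

After $n$ failures, box $i$ has posterior probability $p_i\alpha_i^{m(i,n,\delta)}/r_n$, and the unsearchable place has posterior probability $q/r_n$. Since $r_{n+1}=r_n-r_nh_n$ and $r_0=1$,

$$E[C\mid(\delta,s)]=\sum_{n=0}^{s-1}r_n+cr_s=c+\sum_{n=0}^{s-1}r_n(1-ch_n). \tag{3.1}$$

Thus $p\in S_B$ exactly when the last sum is nonnegative for all $(\delta,s)$.

THEOREM 3.1. *For every $(\delta,s)$, $E[C\mid(\delta^*,s)]\le E[C\mid(\delta,s)]$. For some finite $s^*$, the pair $(\delta^*,s^*)$ is optimal among all strategies.*

PROOF. By Theorem 2.1, $\delta^*$ minimizes each term of the middle expression in (3.1). That expression is at least $qs$, so it attains its minimum over $s$. ∎

We take $s^*$ to be the least minimizer.

THEOREM 3.2. *For every $c>0$, $S_L\subset S_B\subset S_U$. The second inclusion is proper if $c>(1-\alpha_i)^{-1}+(1-\alpha_j)^{-1}$ for some $i\ne j$.*

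PROOF. Let $p\in S_L$. Since $p_j\le c_0\pi_j$, we have for every $i$

$$c\pi_i\le 1-\sum_{j\ne i}p_j=p_i+q. \tag{3.2}$$

Take any $\delta$ and $n$, and put $i=\delta_{n+1}$ and $x=p_i\alpha_i^{m(i,n,\delta)}$. Then $x\le p_i$ and $r_n\ge x+q$, so

$$h_n=\frac{(1-\alpha_i)x}{r_n}\le\frac{(1-\alpha_i)x}{x+q}\le\frac{\pi_i}{p_i+q}\le\frac1c. \tag{3.3}$$

Every term of the last sum in (3.1) is therefore nonnegative, and $p\in S_B$.

If $p\notin S_U$, then $c\pi_i>1$ for some $i$. Inspecting box $i$ once and then giving up has expected cost $c+1-c\pi_i<c$, so $p\notin S_B$.

Finally, the condition on $i$ and $j$ permits a prior with $\pi_i=\pi_j=1/c$, all other boxes empty, and $q>0$. This prior is in $S_U$. It is not in $S_B$, because inspecting $i$ and then $j$ has expected cost $1+(1-1/c)+c(1-2/c)=c-1/c$. ∎

The proof shows that the simpler inequalities (3.2) already imply $p\in S_B$. In particular, $S_L$ remains an inner bound when $c<c_0$, contrary to a remark at the end of Section 3 of [2].

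Strictness cannot be asserted without some hypothesis. If $R=1$, then (3.2) is the definition of $S_U$. If $R$ is arbitrary, the $\alpha_i$ are equal and $c=c_0$, then (3.2) holds for every prior. In both cases $S_B=S_U$. The condition in Theorem 3.2 is met whenever $R\ge2$ and $c>2c_0$, and hence throughout the next section if $R\ge2$.

**4. Approximating the Bayes procedure.** In this section $r_n$ and $h_n$ refer to $\delta^*$. Note that $c_0>1$ and that $\alpha_i\le 1-1/c_0$ for all $i$.

THEOREM 4.1. *Let $p\in S_U$ and $c\ge c_0^2(R-1)+c_0$. Let $k\le R$ be the largest integer such that $\delta_1^*,\dots,\delta_k^*$ are distinct. Then the posterior distribution after these $k$ inspections have failed lies in $S_L$.*

PROOF. Inspection $k+1$ returns to a box $i$ that has been inspected exactly once. By (1.1), every box $j$ therefore satisfies

$$\pi_j\alpha_j^{m(j,k,\delta^*)}\le\pi_i\alpha_i\le(1-1/c_0)/c.$$

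Each of the first $k$ inspections finds the object with unconditional probability at most $1/c$, so $r_k\ge1-R/c>0$. Dividing by $r_k$, we see that every posterior detection probability $\pi_j'=\pi_j\alpha_j^{m(j,k,\delta^*)}/r_k$ is at most $(1-1/c_0)/(c-R)$. Hence, for every $l$,

$$c\pi_l'+c_0\sum_{j\ne l}\pi_j'\le\frac{[c+c_0(R-1)](1-1/c_0)}{c-R}=1-\frac{c-c_0^2(R-1)-c_0}{c_0(c-R)}\le1.\qquad ∎$$

Now let $p$ be any prior with $q>0$, and let $s_U$ be the first time at which the posterior under $\delta^*$ lies in $S_U$. By (1.1), $h_n$ is the largest posterior detection probability at time $n$, so $s_U$ is the least $n$ with $h_n\le1/c$. It is finite, because $h_n\le P[N=n+1\mid\delta^*]/q\to0$.

THEOREM 4.2. *If $c\ge c_0^2(R-1)+c_0$, then $s_U\le s^*\le s_U+R$ and*

$$E[C\mid(\delta^*,s_U)]-E[C\mid(\delta^*,s^*)]\le\frac{Rq}{2c_0(c_0-1)}.$$

PROOF. Write $u=s_U$, and consider the terms $r_n(1-ch_n)$ of (3.1). Those with $n<u$ are negative. From time $u$ on, $\delta^*$ is greedy for the posterior at time $u$, so by Theorem 4.1 the posterior lies in $S_L$ at time $u+k$ for some $k\le R$. Applying (3.3) to that posterior shows that all terms with $n\ge u+k$ are nonnegative. Thus $u\le s^*\le u+R$.

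The probabilities $r_nh_n=P[N=n+1\mid\delta^*]$ are nonincreasing, so they are at most $r_u/c$ for $n\ge u$. Hence $r_{u+j}\ge r_u(1-j/c)$, and the term with $n=u+j$ is at least $-jr_u/c$. Summing over $0\le j<s^*-u$ gives

$$E[C\mid(\delta^*,u)]-E[C\mid(\delta^*,s^*)]\le\frac R2\cdot\frac{(R-1)r_u}{c}. \tag{4.1}$$

At time $u$ the posterior lies in $S_U$, so each box has posterior probability at most $c_0/c$. The unsearchable place therefore has posterior probability

$$\frac q{r_u}\ge\frac{c-Rc_0}{c}\ge\frac{(R-1)c_0(c_0-1)}{c}.$$

This gives $(R-1)r_u/c\le q/[c_0(c_0-1)]$, and the theorem follows from (4.1). ∎

## REFERENCES

[1] BLACK, W. L. (1965). Discrete sequential search. *Information and Control* **8** 159–162.

[2] CHEW, M. C., JR. (1967). A sequential search procedure. *Ann. Math. Statist.* **38** 494–502.

[3] CHEW, M. C., JR. (1973). Optimal stopping in a discrete search problem. *Operations Res.* **21** 741–747.

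[4] CHOW, Y. S. and ROBBINS, H. (1961). A martingale system theorem and applications. *Proc. Fourth Berkeley Symp. Math. Statist. Prob.* **1** 93–104.

[5] KADANE, J. B. (1967). The role of the Neyman–Pearson lemma in the theory of discrete search. Cowles Foundation Discussion Paper 220, Yale University.

[6] ROSS, S. M. (1969). A problem in optimal search and stop. *Operations Res.* **17** 984–992.
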